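# Generalized Linear Bandits: One-Pass Learning without Self-Concordance or a Known Link

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider generalized linear bandits (GLBs) in which the learner cannot store its history. Zhang et al. (2025) obtained almost optimal regret with a one-pass update. Their method needs a known, self-concordant link, its leading term is polynomial in the parameter norm, and its second-order term scales with the worst-case inverse slope $\kappa$. We prove that the leading term $\widetilde{\mathcal O}(d\sqrt{T/\kappa_*})$ is attainable in one pass for every natural exponential family, with a universal constant. When the family is known, an update costs $\mathcal O(d^2)$. The second-order term then depends on the kurtosis of the rewards, in place of $\kappa$ and the self-concordance constant. It also adapts to the geometry of the arm set, which answers a question of Zhang et al. When the arm sets are chosen in advance, we obtain the same leading term without knowing the link or the reward family. Both results rest on a symmetry of the difference of two rewards.

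## 1 Introduction

In a generalized linear bandit, a learner repeatedly chooses an arm $X_t$ from a set $\mathcal X_t\subset\mathbb R^d$. It then observes an exponential-family reward with mean $\mu(X_t^\top\theta_*)$, where $\theta_*$ is unknown and $\|\theta_*\|_2\le S$. The model covers binary, count and positive rewards.

The first regret bounds (Filippi et al., 2010) were proportional to $\kappa$, the largest inverse slope of the link $\mu$, which can be exponential in $S$. Later work used self-concordance, $|\mu''|\le R\mu'$, to reach the leading term $d\sqrt{T/\kappa_*}$ (Abeille et al., 2021; Lee et al., 2024; Liu et al., 2024; Sawarni et al., 2024). Here $1/\kappa_*$ is the average slope at the optimal arms. These methods use maximum likelihood estimation (MLE) and keep all past data.

Following Faury et al. (2022) for the logistic link, Zhang et al. (2025) replaced the MLE by online mirror descent. Their method, GLB-OMD, has a per-round cost independent of $t$. Its step size and regularizer depend on $R$ and $S$, and so does its leading regret term. They ask whether a geometry-aware bound like that of Abeille et al. is possible for GLBs without the MLE.

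**Table 1.** Regret and update cost, omitting logarithmic factors. $L$ is the largest slope, which the GLB-OMD bound treats as a constant. The quantity $\bar\chi$ is defined in Section 2.2. In the last row, $C$ is independent of $d$ and $T$, and $N$ is a buffer size.

| Method | Leading term | Second-order term | Time | Memory | Knowledge of the family |
|---|---|---|---|---|---|
| OFUGLB (Lee et al., 2024) | $d\sqrt{T/\kappa_*}$ | $RL\kappa d^2$ | grows with $t$ | grows with $t$ | likelihood |
| GLB-OMD (Zhang et al., 2025) | $S^2R^{3/2}d\sqrt{T/\kappa_*}$ | $S^4R^4\kappa d^2$ | $d^3$ | $d^2$ | link, $R$, $L$ |
| GLB-Sim (Theorem 2) | $d\sqrt{T/\kappa_*}$ | $\bar\chi d^2$, geometry-aware | $d^2$ | $d^2$ | a sampler |
| GLB-Pair (Theorem 3) | $d\sqrt{T/\kappa_*}$ | $Cd^2$ | $d^3+Nd$ | $d^2+Nd$ | none if $N=\lceil\ln T\rceil$ |

**Our Results.** We strengthen the main theorem of Zhang et al. in three ways.

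- *No self-concordance.* Theorem 2 holds for every natural exponential family. Neither the algorithm nor the bound involves $R$ or $\kappa$, and $S$ appears only in a logarithm.
- *Geometry-aware regret.* The same theorem extends the general bound of Abeille et al. to all GLBs with a one-pass update. Corollary 1 makes it explicit for symmetric arm sets.
- *Unknown link.* Theorem 3 gives a single one-pass algorithm that attains the same leading term in every family, without being told which family generates the rewards.

**Technical Contribution.** We do not approximate the log-likelihood by a quadratic. We update with the difference of two rewards, whose sign follows an exact logistic law given its magnitude, whatever the family. The second reward is simulated when the family is known, and is taken from an earlier round otherwise. A new inequality then converts the progress of this update into regret, using only the kurtosis.

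Recent work extends one-pass mirror descent to corruptions (Kim et al., 2026) and nonstationarity (Lee and Oh, 2026). Lee and Oh (2025) reduce the dependence on $S$ for multinomial logit bandits through a warm-up. Zheng et al. (2026) allow known non-smooth links and heavy tails, with $d^{3/2}$ and the worst-case slope in the leading term. For unknown links, Kang et al. (2025) study a more general single-index model, but require arms drawn from a known density.

## 2 Preliminary

We write $\|x\|_H^2=x^\top Hx$ and $\varsigma(y)=1/(1+e^{-y})$. The symbol $\lesssim$ hides only absolute constants.

### 2.1 Problem Formulation and GLB-OMD

Let $\nu$ be a measure on $\mathbb R$ that is not concentrated at one point, and define

$$P_z(\mathrm dr)=e^{zr-m(z)}\,\nu(\mathrm dr).$$

The distribution $P_z$ has mean $\mu(z)=m'(z)$ and variance $\mu'(z)>0$. A dispersion $g\ne1$ is covered by replacing $(\theta_*,S)$ with $(\theta_*/g,S/g)$, which turns $T/\kappa_*$ into $gT/\kappa_*$ below.

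At round $t$ the learner sees $\mathcal X_t$, plays $X_t\in\mathcal X_t$, and receives $r_t\sim P_{z_t}$, where $z_t=X_t^\top\theta_*$. Except in Section 3.2, the arm sets may depend on the entire past. Let $z_{t,*}=\max_{x\in\mathcal X_t}x^\top\theta_*$, and set

$$\Delta_t=\mu(z_{t,*})-\mu(z_t),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Delta_t,\qquad \frac1{\kappa_*}=\frac1T\sum_{t=1}^T\mu'(z_{t,*}).$$

**Assumption 1 (bounded domain).** Each $\mathcal X_t$ is a compact subset of the unit ball, and $\|\theta_*\|_2\le S$ for a known $S>0$.

**Assumption 2 (well-defined model).** All values $x^\top\theta_*$ with $x\in\bigcup_t\mathcal X_t$ lie in a compact interval $Z\subseteq[-S,S]$ contained in the interior of $\{m<\infty\}$.

Throughout, $\delta\in(0,1)$ and

$$L=\max_Z\mu',\qquad \kappa=\frac1{\min_Z\mu'},\qquad \iota=\ln\Big(e+\frac{T(1+4S^2L)^2}{\delta}\Big).$$

Zhang et al. take $Z=[-S,S]$ and also assume $|\mu''|\le R\mu'$ on all of $\mathbb R$. Treating $L$ and $\delta$ as constants, their Theorem 2 bounds the regret by a multiple of

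$$dSR\sqrt{S^2R+\log T}\,\sqrt{\frac{T\log T}{\kappa_*}}+\kappa d^2S^2R^3(S^2R+\log T)\log T.\tag{1}$$

### 2.2 From Self-Concordance to Kurtosis

On a compact interval every family is self-concordant with some constant; Liu et al. (2024) give quantitative bounds. That constant can be large even when the rewards are well behaved. We use instead the kurtosis

$$k(u)=\frac{\mathbb E_{r\sim P_u}(r-\mu(u))^4}{\mu'(u)^2}\ge1,$$

which Lattimore (2017) used for unstructured bandits. For $z\le z_*$ in $Z$, define the *kurtosis-weighted gap*

$$\chi(z,z_*)=\max_{u\in[z,z_*]}k(u)\big(\mu(z_*)-\mu(u)\big),\qquad \bar\chi=\max_{t\le T}\max_{x\in\mathcal X_t}\chi(x^\top\theta_*,z_{t,*}).$$

The quantity $\bar\chi$ is evaluated at the true parameter only.

**Proposition 1.** *Let $z\le z_*$ in $Z$ and $\Delta=\mu(z_*)-\mu(z)$.*

1. *For Bernoulli rewards, $\chi(z,z_*)\le\mu(z_*)/\mu(z)$.*
2. *For Poisson rewards, $\chi(z,z_*)\le3\Delta+\mu(z_*)/\mu(z)$.*
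3. *For Gaussian rewards $\chi(z,z_*)=3\Delta$, and for exponential rewards $\chi(z,z_*)=9\Delta$.*
4. *If $|\mu''|\le R\mu'$ on $\mathbb R$, then $\chi(z,z_*)\le36(1+R^2\kappa)\Delta$.*

## 3 Proposed Method

### 3.1 Jointly Efficient Method for Every Family

**Online Estimator.** Both of our algorithms start from $\theta_1=0$ and $H_1=S^{-2}I_d$. They use the quantities

$$\Lambda_t=\ln\det(S^2H_t),\qquad \beta_t^2=1+9\Lambda_t+12\ln\frac1\delta,\qquad w_t(x)=\beta_t\|x\|_{H_t^{-1}}.$$

At round $t$, the estimate $\theta_t$ is projected in the $H_t$-norm onto a closed convex set containing $\theta_*$. Call the result $\bar\theta_t$. A vector $v_t$ is then formed from the data, and we take a clipped Newton step:

$$\phi_t=\frac{v_t}{\max\{1,w_t(v_t)\}},\qquad H_{t+1}=H_t+\phi_t\phi_t^\top,\qquad \theta_{t+1}=\bar\theta_t+3H_{t+1}^{-1}\phi_t.\tag{2}$$

In this subsection the learner knows $Z$ and can sample from $P_z$ for $z\in Z$. Let $\hat z_t$ be the point of $Z$ nearest to $X_t^\top\theta_t$. We project onto the slab $\{\theta:X_t^\top\theta\in Z\}$ and compare the real reward with an independently simulated one:

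$$\bar\theta_t=\theta_t+\frac{\hat z_t-X_t^\top\theta_t}{\|X_t\|^2_{H_t^{-1}}}H_t^{-1}X_t,\qquad r_t'\sim P_{\hat z_t},\qquad v_t=(r_t-r_t')X_t.\tag{3}$$

If $X_t=0$, we set $\bar\theta_t=\theta_t$. In all cases $X_t^\top\bar\theta_t=\hat z_t$.

**Confidence Set Construction.** The radius $\beta_t$ is valid without any tuning to the family.

> **Theorem 1.** Under Assumptions 1 and 2, for any rule of arm selection, the estimator (2)–(3) satisfies
> $$\Pr\big[\forall t\ge1:\ \|\theta_t-\theta_*\|_{H_t}\le\beta_t\big]\ge1-\delta.$$
> Moreover, $\beta_T^2\le22d\iota$ with probability at least $1-\delta$. Each update uses one simulated reward and $\mathcal O(d^2)$ time and memory.

**Arm Selection and Regret Bound.** Arms are chosen by the usual optimistic rule.

**Algorithm 1: GLB-Sim.** Input: $S$, $\delta$, $Z$ and a sampler. For $t=1,2,\dots$:

1. Play $X_t\in\arg\max_{x\in\mathcal X_t}\{x^\top\theta_t+w_t(x)\}$ and observe $r_t$.
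2. Compute $\bar\theta_t$ and $v_t$ by (3).
3. Update by (2).

> **Theorem 2.** Under Assumptions 1 and 2, with probability at least $1-3\delta$, Algorithm 1 satisfies, simultaneously for all $\gamma\ge0$,
> $$\mathrm{Reg}_T\lesssim d\iota\sqrt{\frac T{\kappa_*}}+\gamma d^2\iota^2+\sum_{t=1}^T\Delta_t\,\mathbf 1\{\chi(z_t,z_{t,*})>\gamma\}.$$
> In particular, $\mathrm{Reg}_T\lesssim d\iota\sqrt{T/\kappa_*}+\bar\chi d^2\iota^2$.

Up to $\iota$, the leading term matches the lower bound for logistic bandits of Abeille et al. (2021, Theorem 2).

**Comparison with Zhang et al. (2025).** Adopt their assumptions and conventions, with $R,S\ge1$. Since $\Delta\le2SL$, Theorem 2 and Proposition 1 give regret of order

$$d\log(ST)\sqrt{T/\kappa_*}+SR^2\kappa d^2\log^2(ST).$$

This improves both terms of (1). The update time also falls from $\mathcal O(d^3)$ to $\mathcal O(d^2)$.

**Comparison with Lee et al. (2024).** The second-order coefficient of their MLE-based method is $RL\kappa$. For Bernoulli and Poisson rewards with $Z=[-S,S]$, Proposition 1 gives $\bar\chi\lesssim RL\kappa$. Unlike $RL\kappa$, the quantity $\bar\chi$ does not grow when $S$ overestimates $\|\theta_*\|_2$. For exponential rewards with means in $[1,B]$, we have $\mu(z)=-1/z$ and $RL\kappa=2B^3$, whereas $\bar\chi\le9B$.

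**Comparison with Abeille et al. (2021).** For logistic bandits with a fixed arm set, they call an arm *detrimental* if $z\le-1$ when $z_*>0$, or if $\mu'(z)\le\mu'(z_*)/2$ when $z_*\le0$. Their Theorem 1 has the second-order term

$$\min\Big\{d^2\max_x\frac1{\mu'(x^\top\theta_*)},\ \ d^2+\mu(z_*)\sum_{t=1}^T\mathbf 1\{X_t\text{ is detrimental}\}\Big\}.$$

An arm that is not detrimental has $\mu(z_*)/\mu(z)\le4$. Hence $\gamma=\bar\chi$ and $\gamma=4$ recover both branches, and Theorem 2 is a one-pass version of their bound for every GLB.

For symmetric arm sets, the kurtosis in the left tail drops out of the bound in every family.

**Corollary 1.** *Suppose that $\mathcal X_t=-\mathcal X_t$ for all $t$, and let $b=\max_{t\le T}z_{t,*}$. Let $J_0=\mathbb E\min\{1,(r-r')^2\}$ for independent $r,r'\sim P_0$. With probability at least $1-3\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\lesssim d\iota\sqrt{\frac T{\kappa_*}}+\Big(\chi\big(-\min\{1,b\},b\big)+\frac{\mu(b)-\mu(-b)}{J_0}\Big)d^2\iota^2.$$

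*The bracket is at most $6$ for Bernoulli rewards and at most $8e^b$ for Poisson rewards.*

The Bernoulli case includes the unit-ball bound of Abeille et al. (2021, Theorem 3). In the Poisson case the factor $e^b$ is unavoidable. On the unit ball, any first action has expected regret at least $\sinh b$ under one of two opposite parameters of norm $b$.

### 3.2 Jointly Efficient Method for an Unknown Link

Now suppose that the learner knows neither $\nu$, $\mu$ nor $Z$. We assume that the arm sets are arbitrary but fixed before play. Rewards can no longer be simulated, so we keep a small buffer of real observations and compare them in pairs. Each reward enters at most one update.

**Algorithm 2: GLB-Pair.** Input: $S$, $\delta$ and an integer $N\ge1$. Start with an empty buffer. For $t=1,2,\dots$:

1. Let $\bar\theta_t$ be the $H_t$-projection of $\theta_t$ onto $\{\theta:\|\theta\|_2\le S\}$.
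2. Compute $a_t\in\arg\max_{x\in\mathcal X_t}x^\top\bar\theta_t$ and $b_t\in\arg\max_{x\in\mathcal X_t}\{x^\top\bar\theta_t+w_t(x-a_t)\}$.
3. Choose $X_t\in\{a_t,b_t\}$ by a fair coin, observe $r_t$, and store the record $(a_t,X_t,r_t)$.
4. If the buffer has at most $N$ records, set $v_t=0$. Otherwise, remove two records $i<j$ minimizing $|(a_i-a_j)^\top\bar\theta_t|$, with ties broken by index. Let $y_t=(r_i-r_j)(X_i-X_j)$. Set $v_t=y_t$ with probability $\varsigma(-y_t^\top\bar\theta_t)$, and $v_t=0$ otherwise.
5. Update by (2).

We call $\rho>0$ a *resolution* of the family if the following hold for all $z,z'\in Z$ and independent $r\sim P_z$, $r'\sim P_{z'}$:

$$\mu'(z)\le3\mu'(z')\quad\text{whenever }|z-z'|\le\rho,\tag{4}$$

$$\mathbb E\big[(r-r')^2\,\mathbf 1\{|r-r'|\le1/\rho\}\big]\ge\tfrac12\big(\mu'(z)+\mu'(z')\big).\tag{5}$$

Every family has a resolution, and $\rho=1$ works for all families supported in $[0,1]$ (Appendix C.2). Let $G\le2S$ be the length of $Z$, and let $\bar\Delta=\max_Z\mu-\min_Z\mu$.

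> **Theorem 3.** Suppose that Assumptions 1 and 2 hold, that the arm sets are fixed before play, and that $\rho$ is a resolution. If $N\ge2S/\rho$, then with probability at least $1-3\delta$ Algorithm 2 satisfies
> $$\mathrm{Reg}_T\lesssim d\iota\sqrt{\frac T{\kappa_*}}+\bar\Delta\Big(\frac{\kappa\,e^{G/\rho}}{\rho^2}\,d^2\iota^2+Nd\iota\Big).$$
> Two choices of $N$ require no information about the family:
>
> (a) If all arm sets are equal, the bound holds with $N=1$.
>
> (b) For $T\ge2$ and $N=\lceil\ln T\rceil$, the bound holds with $G$ replaced by $2S$.
>
> An update takes $\mathcal O(d^3+Nd+N\log N)$ time and $\mathcal O(d^2+Nd)$ memory.

For example, $N=\lceil2S\rceil$ serves every family supported in $[0,1]$, with time and memory independent of $T$.

### 3.3 More Discussions and Limitations

**Cost of an unknown link.** Theorem 3 keeps the leading term of Theorem 2, but its second-order term can be much larger. It also does not cover arm sets that react to past actions or rewards.

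**Second-order terms.** We do not claim that $\bar\chi d^2$ is optimal for every family. For Gaussian rewards, least squares has a smaller additive term. For a general self-concordant family, the estimate in Proposition 1(4) can exceed $RL\kappa$. We also do not recover the bound of Abeille et al. in terms of the number of detrimental arms.

**Computation.** As in Zhang et al., we count real-number operations and treat arm selection separately. For finite arm sets it costs $\mathcal O(d^2|\mathcal X_t|)$ in both algorithms.

## 4 Analysis

This section presents the main steps. Complete proofs are in the appendices.

### 4.1 A General Recipe for Clipped Newton Steps

We say that a random vector $v$ is *tilted by* $a\in\mathbb R^d$ if its law has the form $e^{a^\top v/2}Q(\mathrm dv)$, where the measure $Q$ is invariant under $v\mapsto-v$. Given that $v\in\{y,-y\}$ with $y\neq0$, it then equals $y$ with probability $\varsigma(a^\top y)$. A mixture of laws tilted by $a$ is again tilted by $a$.

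**Lemma 1.** *Let $(\mathcal G_t)$ be a filtration such that $\theta_t,\bar\theta_t,H_t$ are $\mathcal G_t$-measurable and $v_t$ is $\mathcal G_{t+1}$-measurable. Suppose that, given $\mathcal G_t$, the vector $v_t$ is tilted by $\theta_*-\bar\theta_t$. Suppose also that $S^2\,\mathbb E\|v_t\|_2^2\le(1+4S^2L)^2$. Define*

$$I_t=\mathbb E\big[\min\{1,w_t(v_t)^2\}\mid\mathcal G_t\big].$$

*Under update (2), each of the events*

$$\forall t:\ \|\bar\theta_t-\theta_*\|_{H_t}\le\|\theta_t-\theta_*\|_{H_t}\le\beta_t,\tag{6}$$

$$\Lambda_{T+1}\le d\iota\tag{7}$$

*has probability at least $1-\delta$. With probability at least $1-3\delta$, both hold and*

$$\sum_{t=1}^TI_t\le90\,d^2\iota^2.\tag{8}$$

Every exponential family supplies tilted vectors.

**Lemma 2.** *Let $r\sim P_z$ and $r'\sim P_{z'}$ be independent, and let $x,a\in\mathbb R^d$ satisfy $x^\top a=z-z'$. Then $(r-r')x$ is tilted by $a$.*

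### 4.2 Analysis for the Regret

**Main Challenge.** Inequality (8) controls a truncated variance at the played arm. The regret bound, however, involves the slope at the optimal arm. Earlier analyses move between the two arms by self-concordance.

**Our Solution.** We view the standard deviation as a function of the mean. Its derivative is half the skewness, which the kurtosis controls. For independent $r,r'\sim P_u$, define

$$J(u,h)=\mathbb E\min\{1,h^2(r-r')^2\}.$$

**Lemma 3.** *For $z\le z_*$ in $Z$ and $J=J(z,z_*-z)$,*

$$\mu(z_*)-\mu(z)\le\sqrt{\mu'(z_*)\,J}+6\,\chi(z,z_*)\,J.$$

For Algorithm 1, optimism gives $J(z_t,z_{t,*}-z_t)\le8I_t$. Theorem 2 then follows from (8).

For Algorithm 2, Lemma 2 shows that $y_t$ is tilted by $\theta_*$. The random rejection in step 4 changes the tilt to $\theta_*-\bar\theta_t$, and it does so without using the link. The buffer ensures that paired rounds have similar predicted optimal values. Once the widths are small, comparing them therefore loses only a constant fraction of the information.

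**More Technical Comparisons.** Several ingredients come from earlier work.

- Update (2) is a variant of the online Newton step (Hazan et al., 2007), and the slab projection is from Luo et al. (2016).
- Truncated online updates analyzed by induction on a confidence event appear in heavy-tailed bandits (Xue et al., 2023; Wang et al., 2025).
- Removing a base measure by conditioning on unordered responses goes back to Kalbfleisch (1978) and Liang and Qin (2000). An auxiliary draw plays a related role in the exchange algorithm (Murray et al., 2006).
- Choosing a leader and its strongest challenger follows work on dueling bandits (Bengs et al., 2022).
- The determinant arguments follow Abbasi-Yadkori et al. (2011).

Our contributions are the sequential guarantee of Lemma 1, the inequality of Lemma 3, and the two reductions from GLBs to tilted vectors.

## 5 Conclusion

A one-pass learner can attain the leading regret $\widetilde{\mathcal O}(d\sqrt{T/\kappa_*})$ in every natural exponential family. With a sampler, its second-order term depends on the kurtosis and adapts to the arm set. For arm sets fixed in advance, the leading term does not require knowing the family. It remains open whether this last result extends to adaptive arm sets, and whether the factor $e^{G/\rho}$ can be removed at the same computational cost.

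## A Proof of Theorem 1

### A.1 Main Proof

Let $\mathcal G_t$ contain the history before round $t$, including the simulated rewards, together with $\mathcal X_t$ and $X_t$. The slab in (3) contains $\theta_*$ by Assumption 2. Since $X_t^\top(\theta_*-\bar\theta_t)=z_t-\hat z_t$, Lemma 2 shows that $v_t$ is conditionally tilted by $\theta_*-\bar\theta_t$.

For independent $r\sim P_z$, $r'\sim P_{z'}$ with $z,z'\in Z$, and any $x$ with $\|x\|_2\le2$,

$$S^2\,\mathbb E\|(r-r')x\|_2^2\le4S^2\big(2L+4S^2L^2\big)\le(1+4S^2L)^2.\tag{9}$$

Thus Lemma 1 applies, and (6) is the confidence statement. On (7), we have $\beta_T^2\le1+9d\iota+12\iota\le22d\iota$.

For the cost, it suffices to store $\theta_t$, $H_t^{-1}$ and $\Lambda_t$. The inverse is updated by the Sherman–Morrison formula, and $\Lambda_{t+1}=\Lambda_t+\ln(1+\|\phi_t\|^2_{H_t^{-1}})$. Every operation takes $\mathcal O(d^2)$ time. ∎

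### A.2 Useful Lemmas

**Lemma 4.** *Let $v$ be tilted by $a$, and let $w$ be a norm with $|a^\top x|\le w(x)$ for all $x$. Then $u=a^\top v/\max\{1,w(v)\}$ satisfies*

$$\mathbb E\exp\big((u^2-6u)/12\big)\le1.$$

*Proof.* Condition on the unordered pair $\{v,-v\}$. This fixes $c=|u|\le\min\{1,|a^\top v|\}$, and the case $c=0$ is trivial. Otherwise $u=c$ with probability $\varsigma(|a^\top v|)\ge\varsigma(c)$. The conditional mean of $e^{-u/2}$ is therefore at most

$$\varsigma(c)e^{-c/2}+\varsigma(-c)e^{c/2}=\frac1{\cosh(c/2)}.$$

Finally, $\cosh(c/2)\ge1+c^2/8\ge e^{c^2/12}$ for $c\le1$. ∎

**Proof of Lemma 1.** Let $u_t=\phi_t^\top(\theta_*-\bar\theta_t)$ and $q_t=\|\phi_t\|^2_{H_t^{-1}}$.

*Confidence bound.* Expanding (2) gives

$$\|\theta_{t+1}-\theta_*\|^2_{H_{t+1}}=\|\bar\theta_t-\theta_*\|^2_{H_t}+u_t^2-6u_t+9\|\phi_t\|^2_{H_{t+1}^{-1}}.$$

The projection does not increase the $H_t$-distance to $\theta_*$. In addition,

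$$\|\phi_t\|^2_{H_{t+1}^{-1}}=\frac{q_t}{1+q_t}\le\ln(1+q_t)=\Lambda_{t+1}-\Lambda_t.$$

Since $\|\theta_1-\theta_*\|_{H_1}^2\le1$ and $\Lambda_1=0$, telescoping yields

$$\|\theta_{t+1}-\theta_*\|^2_{H_{t+1}}\le1+9\Lambda_{t+1}+\sum_{s=1}^t(u_s^2-6u_s).\tag{10}$$

Let $E_s=\{\|\bar\theta_s-\theta_*\|_{H_s}\le\beta_s\}\in\mathcal G_s$. On $E_s$, Cauchy–Schwarz gives $|x^\top(\theta_*-\bar\theta_s)|\le w_s(x)$ for all $x$. By Lemma 4,

$$M_t=\exp\Big(\frac1{12}\sum_{s=1}^t\mathbf 1_{E_s}(u_s^2-6u_s)\Big)$$

is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, $\sup_tM_t\le1/\delta$ with probability at least $1-\delta$.

On this event we argue by induction. The event $E_1$ holds. If $E_1,\dots,E_t$ hold, then the sum in (10) is at most $12\ln(1/\delta)$, so the right side of (10) is at most $\beta_{t+1}^2$. Hence $E_{t+1}$ holds, and (6) follows.

*Determinant bound.* By Markov's inequality, with probability at least $1-\delta$,

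$$S^2\sum_{t=1}^T\|v_t\|_2^2\le T(1+4S^2L)^2/\delta.$$

Since $\|\phi_t\|_2\le\|v_t\|_2$, every eigenvalue of $S^2H_{T+1}$ is then at most $e^\iota$. This proves (7).

*Sum of the $I_t$.* Let $Y_t=\min\{1,w_t(v_t)^2\}$, and note that $Y_t=\beta_t^2q_t$. Since $\beta_t\ge1$, we have $q_t\le1$ and hence $q_t\le2\ln(1+q_t)$. On (7),

$$\sum_{t=1}^TY_t\le2\beta_T^2\Lambda_{T+1}\le44d^2\iota^2.$$

For $y\in[0,1]$ we have $e^{-y}\le1-y/2$, so $\mathbb E[e^{I_t/2-Y_t}\mid\mathcal G_t]\le1$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{t=1}^TI_t\le2\sum_{t=1}^TY_t+2\ln(1/\delta).$$

A union bound over the three events gives (8). ∎

**Proof of Lemma 2.** The joint law of $(r,r')$ is proportional to

$$e^{(z-z')(r-r')/2}\cdot e^{(z+z')(r+r')/2}\,\nu(\mathrm dr)\,\nu(\mathrm dr').$$

With $v=(r-r')x$, the first factor equals $e^{a^\top v/2}$. The remaining measure is invariant under exchanging $r$ and $r'$, and this exchange sends $v$ to $-v$. ∎

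## B Proof of Theorem 2

### B.1 Main Proof

Work on the event that (6)–(8) hold, and write $\omega_t=w_t(X_t)$. By (6) and the choice of $X_t$,

$$z_{t,*}\le X_t^\top\theta_t+\omega_t\le z_t+2\omega_t.$$

We have $I_t=\mathbb E[\min\{1,\omega_t^2(r_t-r_t')^2\}\mid\mathcal G_t]$. Lemma 5 below, with $u=z_t$, therefore gives

$$J_t:=J(z_t,z_{t,*}-z_t)\le4J(z_t,\omega_t)\le8I_t.$$

By Lemma 3, every round with $\chi(z_t,z_{t,*})\le\gamma$ satisfies

$$\Delta_t\le\sqrt{8\mu'(z_{t,*})I_t}+48\gamma I_t.\tag{11}$$

By Cauchy–Schwarz and (8), these rounds contribute at most

$$27\,d\iota\sqrt{T/\kappa_*}+4320\,\gamma d^2\iota^2.$$

The other rounds form the last term in the theorem. There are no such rounds when $\gamma=\bar\chi$. ∎

**Proof of Corollary 1.** By symmetry, $[-b,b]\subseteq Z$ and $z_t\ge-b$. Since $w_t(-x)=w_t(x)$, the selected arm has $X_t^\top\theta_t\ge0$. Hence $\hat z_t\ge0$.

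If $z_t\ge-1$, then (11) holds with $\gamma=\chi(-\min\{1,b\},b)$.

If $z_t<-1$, then (6) gives $\omega_t\ge\hat z_t-z_t>1$. Lemma 5 with $u=0$ gives $I_t\ge J_0/2$, and so

$$\Delta_t\le\frac{2(\mu(b)-\mu(-b))}{J_0}\,I_t.$$

Summing both cases with (8) proves the bound.

For Bernoulli rewards, $J_0=1/2$ and the $\chi$ term is at most $1+e$. For Poisson rewards, $J_0=\Pr[r\ne r']\ge1-1/e$ and the $\chi$ term is at most $(3+e)e^b$. These give the two stated values. ∎

### B.2 Useful Lemmas

**Lemma 5.** *Let $r\sim P_z$ and $r'\sim P_{z'}$ be independent, and let $u$ lie between $z$ and $z'$. Then for every $h\ge0$,*

$$J(u,h)\le2\,\mathbb E\min\{1,h^2(r-r')^2\}.$$

*Proof.* Without loss of generality $z\ge u\ge z'$. The family has monotone likelihood ratios, so it is stochastically increasing in its parameter. The function $f(y)=\min\{1,h^2\max(y,0)^2\}$ is nondecreasing. For independent $\xi,\xi'\sim P_u$, symmetry and monotonicity give

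$$J(u,h)=2\,\mathbb Ef(\xi-\xi')\le2\,\mathbb Ef(r-r').\qquad∎$$

**Proof of Lemma 3.** Assume $h=z_*-z>0$, since otherwise there is nothing to prove. Write $\Delta=\mu(z_*)-\mu(z)$ and $\chi=\chi(z,z_*)$. Parametrize $u\in[z,z_*]$ by $y=\mu(u)-\mu(z)\in[0,\Delta]$. Let $\sigma(y)=\sqrt{\mu'(u)}$, $\sigma_0=\sigma(0)$ and $\sigma_*=\sigma(\Delta)$.

*Change of the standard deviation.* The third central moment of $P_u$ is $\mu''(u)$. By Cauchy–Schwarz, $|\mu''(u)|\le\sigma(y)^3\sqrt{k(u)}$. For $y<\Delta$, the definition of $\chi$ then gives

$$|\sigma'(y)|=\frac{|\mu''(u)|}{2\sigma(y)^3}\le\frac12\sqrt{\frac{\chi}{\Delta-y}}.$$

Integrating,

$$|\sigma(y)-\sigma_0|\le\sqrt\chi\big(\sqrt\Delta-\sqrt{\Delta-y}\big)\le y\sqrt{\chi/\Delta}.$$

In particular, $\sigma_0\le\sigma_*+\sqrt{\chi\Delta}$. Since $\mathrm du=\mathrm dy/\sigma(y)^2$, we also have

$$h\ge\int_0^\Delta\frac{\mathrm dy}{(\sigma_0+y\sqrt{\chi/\Delta})^2}=\frac{\Delta}{\sigma_0(\sigma_0+\sqrt{\chi\Delta})}.$$

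Combining these two inequalities,

$$h\sigma_0\ge\frac{\Delta}{\sigma_*+2\sqrt{\chi\Delta}}.\tag{12}$$

*Effect of truncation.* Let $A=h^2(r-r')^2$ for independent $r,r'\sim P_z$. Then

$$\mathbb EA=2h^2\sigma_0^2,\qquad \frac{\mathbb EA^2}{(\mathbb EA)^2}=\frac{k(z)+3}2\le2k(z)\le\frac{2\chi}\Delta.$$

By Cauchy–Schwarz,

$$J\ge\mathbb E\frac A{1+A}\ge\frac{(\mathbb EA)^2}{\mathbb EA+\mathbb EA^2}.$$

Together with (12), this yields

$$\frac1J\le\frac{(\sigma_*+2\sqrt{\chi\Delta})^2}{2\Delta^2}+\frac{2\chi}\Delta\le\frac{\sigma_*^2+6\chi\Delta}{\Delta^2}.$$

Thus $\Delta^2\le\sigma_*^2J+6\chi J\Delta$, which implies $\Delta\le\sigma_*\sqrt J+6\chi J$. ∎

**Proof of Proposition 1.** The Bernoulli, Poisson, Gaussian and exponential kurtoses are, respectively,

$$\frac1{\mu(1-\mu)}-3,\qquad 3+\frac1\mu,\qquad 3,\qquad 9.$$

Parts 2 and 3 follow directly. Part 1 follows from $\mu(z_*)-\mu(u)\le\mu(z_*)(1-\mu(u))$.

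For part 4, let $\xi=r-\mu(u)$ with $r\sim P_u$. Put $\lambda=(R^2+\mu'(u))^{-1/2}$ and $y=\lambda^2\mu'(u)\le1$. Since $\lambda R\le1$, self-concordance gives $\mu'(u\pm s\lambda)\le e^s\mu'(u)$ for $s\in[0,1]$. By Taylor's formula,

$$\ln\mathbb Ee^{\pm\lambda\xi}\le y\int_0^1(1-s)e^s\,\mathrm ds\le y.$$

Therefore

$$1+\frac y2+\frac{k(u)y^2}{24}\le\mathbb E\cosh(\lambda\xi)\le e^y\le1+2y.$$

It follows that $k(u)\le36/y\le36(1+R^2\kappa)$. ∎

## C Proof of Theorem 3

### C.1 Main Proof

**Stored records are unread.** Give each round $s$ an independent seed. The seed consists of the fair coin of step 3 and a uniform variable that generates $r_s$ by the quantile transform. Let $\mathcal G_t$ be generated by the indices and seeds of the records removed before round $t$, and by the rejection decisions made before round $t$. Ties in step 2 are broken by a fixed rule.

The arm sets are deterministic, and the algorithm does not use $X_s$ or $r_s$ until record $s$ is removed. By induction, $\theta_s,\bar\theta_s,H_s,a_s,b_s$ for $s\le t$ are $\mathcal G_t$-measurable, and so is the pair $(i,j)$ removed at round $t$. We may therefore generate each seed at the moment its record is removed, without changing the joint law.

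Given $\mathcal G_t$, the coins of $i$ and $j$ are thus independent and fair. Given these coins as well, $r_i\sim P_{z_i}$ and $r_j\sim P_{z_j}$ are independent.

**Lemma 1 applies.** Condition on $\mathcal G_t$ and the two coins. Lemma 2 with $x=X_i-X_j$ shows that $y_t$ is tilted by $\theta_*$. Away from the origin, the rejection step multiplies its law by

$$\varsigma(-y^\top\bar\theta_t)=\frac{e^{-y^\top\bar\theta_t/2}}{2\cosh(y^\top\bar\theta_t/2)}.$$

The denominator is even in $y$, and mass at the origin is compatible with any tilt. So $v_t$ is tilted by $\theta_*-\bar\theta_t$. This remains true after averaging over the coins, and it holds trivially when no pair is removed. The moment condition follows from (9). From now on, we work on the event that (6)–(8) hold.

**Both candidates are nearly optimal.** Let $\omega_s=w_s(b_s-a_s)$. By (6) and the choice of $b_s$,

$$z_{s,*}-a_s^\top\theta_*\le(b_s-a_s)^\top\bar\theta_s+\omega_s.$$

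The right side is at most $\omega_s$ by the choice of $a_s$. By (6), it is also at most $(b_s-a_s)^\top\theta_*+2\omega_s$. Hence

$$0\le z_{s,*}-x^\top\theta_*\le2\omega_s\qquad\text{for }x\in\{a_s,b_s\}.\tag{13}$$

**Few records become stale.** Call record $s$ *fresh* if it is removed at some round $t\le T$ with $\lfloor\Lambda_t\rfloor=\lfloor\Lambda_s\rfloor$. Any other record is in the buffer at the end of round $T$, or at the end of a round in which $\lfloor\Lambda\rfloor$ increases. By (7) there are at most $1+d\iota$ such rounds, and the buffer holds at most $N$ records after each.

The records that are not fresh, together with their partners, therefore number at most $4Nd\iota$. Their total regret is at most $4\bar\Delta Nd\iota$.

**Information in a fresh pair.** Suppose that two fresh records $i,j$ are removed at round $t$. The $N+1$ values $a_s^\top\bar\theta_t$ in the buffer lie in $[-S,S]$, so

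$$|(a_i-a_j)^\top\bar\theta_t|\le2S/N\le\rho.\tag{14}$$

Choose $x\in\{a_i,b_i\}$ and $x'\in\{a_j,b_j\}$ to maximize $w_t(x-x')$, and call the maximum $W$. By the triangle inequality, $w_t(b_s-a_s)\le2W$ for $s\in\{i,j\}$.

For such $s$, we have $H_t\succeq H_s$ and, by freshness, $\det H_t\le e\det H_s$. These imply $H_t\preceq eH_s$. Since $\beta_s\le\beta_t$, we obtain $\omega_s\le\sqrt e\cdot2W\le4W$. By (13), each candidate in rounds $i$ and $j$ has natural parameter within $8W$ of the optimal one for its round.

Let $\eta=(x-x')^\top\theta_*$. By (6) and (14), $|(a_i-a_j)^\top\theta_*|\le\rho+W$. Consequently,

$$|\eta|\le\min\{\rho+17W,\ G\}.\tag{15}$$

We now bound the conditional expectation $I_t$ from below. Given $\mathcal G_t$, the coins select $(x,x')$ with probability at least $1/4$. In that case put $D=r_i-r_j$ and $\hat\eta=(x-x')^\top\bar\theta_t$, and note that $w_t(y_t)=W|D|$. By Lemma 2, given $|D|$ the vector $y_t$ is accepted with probability

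$$\varsigma(\eta|D|)\,\varsigma(-\hat\eta|D|)+\varsigma(-\eta|D|)\,\varsigma(\hat\eta|D|)\ \ge\ \varsigma(-|\eta D|)\ \ge\ \tfrac12e^{-|\eta D|}.$$

The first inequality holds because the left side is a convex combination of $\varsigma(\pm\eta|D|)$.

On $\{|D|\le1/\rho\}$ we have $\min\{1,W^2D^2\}\ge\min\{W,\rho\}^2D^2$. Restricting to this event and using (5),

$$I_t\ge\frac1{16}\min\{W,\rho\}^2\,e^{-|\eta|/\rho}\,\big(\mu'(x^\top\theta_*)+\mu'(x'^\top\theta_*)\big).\tag{16}$$

**Regret of a fresh pair.** Let $V_t=\mu'(z_{i,*})+\mu'(z_{j,*})$.

*Case $W\le\rho/8$.* Every candidate is within $\rho$ of the optimum of its round. By (4), (15) and (16),

$$\Delta_i+\Delta_j\le24WV_t,\qquad I_t\ge\frac{e^{-4}}{48}W^2V_t.$$

Hence $\Delta_i+\Delta_j\lesssim\sqrt{V_tI_t}$.

*Case $W>\rho/8$.* By (15) and (16), $I_t\ge\rho^2e^{-G/\rho}/(512\kappa)$. Hence

$$\Delta_i+\Delta_j\le2\bar\Delta\lesssim\bar\Delta\,\kappa\rho^{-2}e^{G/\rho}\,I_t.$$

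**Overall regret bound.** Each round belongs to at most one pair, so the $V_t$ sum to at most $T/\kappa_*$. Sum the two cases using Cauchy–Schwarz and (8), and add the contribution $4\bar\Delta Nd\iota$ of the remaining rounds. This proves the stated bound.

**Parts (a) and (b).** The condition on $N$ was used only in (14).

In part (a), the pairs are $(t-1,t)$ for even $t$. Since $v_{t-1}=0$, we have $\bar\theta_t=\bar\theta_{t-1}$. Both $a_{t-1}$ and $a_t$ then maximize the same linear function over the same set, so the left side of (14) is zero.

In part (b), the main bound applies if $N\ge2S/\rho$. Otherwise $T\le e^N<e^{2S/\rho}$, so $\mathrm{Reg}_T\le\bar\Delta e^{2S/\rho}$. Taking $z=z'$ in (5) gives $\mu'(z)\le\rho^{-2}$, and hence $\kappa\rho^{-2}\ge1$. The claimed bound follows.

**Computational complexity.** The projection onto a Euclidean ball in the $H_t$-norm costs $\mathcal O(d^3)$ (Zhang et al., 2025, Appendix A.3). Evaluating and sorting the predictions in the buffer costs $\mathcal O(Nd+N\log N)$, and (2) costs $\mathcal O(d^2)$. Each record occupies $\mathcal O(d)$ memory. ∎

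### C.2 Existence of a Resolution

The function $\mu'$ is positive and continuous on the compact interval $Z$, so (4) holds for all small $\rho$. For $D=r-r'$,

$$\mathbb ED^2\ge\mu'(z)+\mu'(z')\ge2/\kappa,\qquad \mathbb E\big[D^2\mathbf 1\{|D|>1/\rho\}\big]\le\rho^2\,\mathbb ED^4.$$

By Assumption 2, $\mathbb ED^4$ is bounded over $z,z'\in Z$. Thus (5) holds once $\rho^2\sup\mathbb ED^4\le1/\kappa$.

If the rewards lie in $[0,1]$, then $|D|\le1$, which gives (5) with $\rho=1$. In addition, $|\mu''|=|\mathbb E(r-\mu)^3|\le\mu'$. So $\mu'$ changes by a factor of at most $e<3$ over an interval of length one, which gives (4). ∎
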